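# Simulated Annealing Beyond the Clustering Threshold: Canyons and Valleys in the Coloring of Random Regular Graphs with Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that slow simulated annealing reaches zero energy density inside the clustered phase of a random constraint satisfaction problem. The problem is the $q$-coloring of random $c$-regular graphs, for all large $q$ and all $3\le c\le c_d(q)+q/(\log q)^{15}$, where $c_d(q)$ is the exact clustering (tree reconstruction) threshold. The dynamics is the single-spin heat bath, cooled linearly from a high temperature, and the number of sweeps may diverge arbitrarily slowly. If the cooling is stopped at a small temperature, a deterministic repair gives a proper coloring. For large $q$ we also cool equilibrium states prepared at a sufficiently low temperature. They reach zero energy density below the rigidity threshold and keep a positive energy density above it, apart from a window of $o(q)$ degrees and for $c\le 2(q-1)\log(q-1)$.

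---

Random constraint satisfaction problems behave like mean field glasses. When the density of constraints passes the clustering threshold, the low temperature Gibbs measure is predicted to split into exponentially many states, and local dynamics to fall out of equilibrium [4]. Simple local algorithms are nevertheless observed to find solutions past this point [5].

Krzakala and Zdeborová [1,2] proposed an explanation. An annealing that is trapped in a glassy state continues to descend inside it. The state may be a *valley*, whose bottom has positive energy, or a *canyon*, which extends down to zero energy. They predicted a range of densities in the clustered phase where an infinitely slow annealing succeeds. They also predicted that this range ends no later than the rigidity threshold, where typical solutions acquire frozen variables.

Their argument uses the cavity method, and it is least secure for the states that matter most. For states near the dynamical temperature, the cavity solution becomes unstable and then disappears upon cooling [2,3]. Rigorous analyses of annealing for this problem stop at the clustering threshold [18].

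Here we prove that the predicted range exists for random regular graphs with many colors. We also show that, for equilibrium states prepared at low enough temperature, canyons turn into valleys at the rigidity threshold, to the precision stated below.

## Following the work

We do not try to identify the state in which the annealing is trapped. We follow a single number, the work done by changing the temperature. Suppose that it exceeds its equilibrium value by at most $DN$. Then the annealing avoids every set of configurations whose probability in the planted ensemble is much smaller than $e^{-DN}$.

Below the rigidity threshold, the configurations with frozen variables form such a set if $D$ is small. Without frozen variables, almost every violated edge can be removed by a finite rearrangement, which a slow dynamics has time to find. The energy then decays quickly upon cooling, and this in turn keeps $D$ small. The proof closes this loop.

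## Model and results

Let $G$ be a uniformly random simple $c$-regular graph on $N$ vertices. For $\sigma\in[q]^N$ let
$$H(\sigma)=\sum_{(ij)\in G}\mathbf 1\{\sigma_i=\sigma_j\},\qquad \mu_\beta(\sigma)=e^{-\beta H(\sigma)}/Z_\beta .$$
The parameters $q,c$ are fixed as $N\to\infty$, and "whp" means with probability tending to one. We write $\ell=\log q$, and $u$ for the uniform law on $[q]$.

The *broadcast process* on a tree gives the root a uniform color and transmits it along each edge through the channel
$$P_\beta(a,b)=\frac{e^{-\beta \mathbf 1\{a=b\}}}{q-1+e^{-\beta}} .$$
The clustering threshold $c_d(q)$ is the least $c$ for which, at $\beta=\infty$ on the $(c-1)$-ary tree, the colors at depth $h$ retain information about the root as $h\to\infty$ [4]. By theorems of Sly [6] and of Sly and Zhang [7], there is an absolute constant $\gamma_*<1$ such that, for large $q$,
$$q(\ell+\log\ell+1-\log2-o(1))\le c_d(q)\le q(\ell+\log\ell+\gamma_*).\tag{1}$$
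The rigidity threshold is $q(\ell+\log\ell+1+o(1))$ [7,8].

A *cooling from $T_0$ in $n$ steps* is the following chain. For $t=0,\dots,n-1$, the configuration $\sigma_{t+1}$ is obtained from $\sigma_t$ by resampling a uniformly chosen spin from its conditional law under $\mu_{\beta_t}$, where
$$1/\beta_t=T_t=T_0(1-t/n).$$

**Theorem 1 (annealing).** *Let $q$ be sufficiently large and $3\le c\le c_d(q)+q/(\log q)^{15}$. Let $T_0$ be a sufficiently large constant, depending on $q$ and $c$. Cool from $T_0$, with $\sigma_0$ uniform and $n/N\to\infty$. Then:*

1. *$H(\sigma_n)/N\to0$ in probability.*
2. *For every $\eta>0$, if the cooling is stopped at a sufficiently small fixed temperature, then whp a deterministic polynomial time procedure turns the current configuration into a proper $q$-coloring by changing at most $\eta N$ spins.*

The protocol of [1] takes $n=T_0N/\delta$, with $N\to\infty$ first and $\delta\to0$ afterwards. Since $n/N$ may diverge arbitrarily slowly, a diagonal argument shows that the residual energy density vanishes in this double limit too.

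**Theorem 2 (equilibrium states).** *Fix $\varepsilon\in(0,1)$ and let $q\ge q_0(\varepsilon)$. Cool from a fixed $T_0>0$, with $\sigma_0$ drawn from $\mu_{1/T_0}$.*

*(a) If $3\le c\le q(\ell+\log\ell+1-\varepsilon)$, $T_0\le1/(14\log\ell)$ and $n/N\to\infty$, then both conclusions of Theorem 1 hold.*

*(b) If $q(\ell+\log\ell+1+\varepsilon)\le c\le2(q-1)\log(q-1)$ and $T_0$ is small enough in terms of $q,c,\varepsilon$, then there is $e_{\rm bottom}>0$ such that, for any $n\le2^N$, whp $H(\sigma_t)\ge e_{\rm bottom}N$ for all $t\le n$.*

By (1), part (a) with small $\varepsilon$ covers a number of degrees of order $q$ inside the clustered phase.

Throughout, $q$ is large and $3\le c\le2q\ell$. We use three standard properties that $G$ has whp.

- **(G1)** Apart from the top eigenvalue $c$, the adjacency eigenvalues have modulus at most $3\sqrt c$ [9].
- **(G2)** For each $r$, all but $o(N)$ balls of radius $r$ are trees.
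- **(G3)** For each $\eta>0$ there is $\alpha(\eta)>0$ such that every set $S$ of at most $\alpha(\eta)N$ vertices spans at most $(1+\eta)|S|$ edges [10].

Probabilities concerning the dynamics are restricted to graphs with these properties and, for an equilibrium start, with the property in Lemma 2(iii) below. Relative entropy is written $D(\cdot\|\cdot)$.

## Work and planting

For a set $A$ of pairs $(G,\sigma)$, put
$$\mathcal Z_\beta(A)=q^{-N}\,\mathbb E\sum_\sigma e^{-\beta H(\sigma)}\mathbf 1\{(G,\sigma)\in A\}.$$
Let $W_0$ be a number such that the law of $\sigma_0$ given $G$ is at most $q^{-N}e^{W_0-\beta_0H}$. Define the work by
$$W_{t+1}=W_t+(\beta_{t+1}-\beta_t)H(\sigma_{t+1}).$$
The first lemma is a form of Jarzynski's identity [11].

**Lemma 1.** *For $t<n$, $\ \mathbb P\big(W_t\le yN,\ (G,\sigma_t)\in A\big)\le e^{yN}\mathcal Z_{\beta_t}(A)$.*

*Proof.* We claim that $\mathbb E[e^{-W_t}\mathbf 1\{\sigma_t=\sigma\}\mid G]\le q^{-N}e^{-\beta_tH(\sigma)}$. This holds at $t=0$. A heat bath step preserves the right side, and the increment of $W$ changes $\beta_t$ into $\beta_{t+1}$. Now sum over $A$ and average over $G$. ∎

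The measure $\mathcal Z_\beta$ is the planted ensemble [12], up to normalization. Put
$$w=1-e^{-\beta},\qquad\theta=\frac{w}{q-w}\le\frac1{q-1},\qquad\varphi(\beta)=-\frac c2\log\Big(1-\frac wq\Big),\qquad\pi_\beta=\frac{P_\beta}{q} .$$
The channel $P_\beta$ multiplies vectors of sum zero by $-\theta$. The energy density of the liquid is $\varphi'(\beta)=\frac c2\sum_a\pi_\beta(a,a)$.

We compute in the configuration model, since conditioning on simplicity costs only a constant factor. The *pair law* $\pi$ of $(G,\sigma)$ is the empirical law of $(\sigma_i,\sigma_j)$ over directed edges. Let $\mathbb P_\pi$ be the uniform law on the pairs $(G,\sigma)$ with pair law $\pi$.

**Lemma 2.** *(i) Uniformly in $\beta$,*
$$\mathcal Z_\beta(A)\le e^{-N\varphi(\beta)+O(\log N)}\max_\pi e^{-ND(\pi\|\pi_\beta)/2}\,\mathbb P_\pi(A).$$

*(ii) Fix a radius and $\eta>0$. Let $f$ be a function of the colored ball of that radius, with $|f|\le1$. Let $A$ be the event that the average of $f$ over the vertices differs by more than $\eta$ from its mean under the broadcast process. Then $\mathcal Z_\beta(A)\le e^{-N(\varphi(\beta)+\kappa)}$ for large $N$, where $\kappa>0$ is uniform in $f$ and in bounded $\beta$.*

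*(iii) If $c\le2(q-1)\log(q-1)$ and $\beta<\infty$, then whp $\log Z_\beta\ge N(\ell-\varphi(\beta))-o(N)$.*

*Proof.* (i) Let $\rho$ be the marginal of $\pi$, and let $\mathrm{Ent}$ denote entropy. By Stirling's formula, the expected number of $\sigma$ with pair law $\pi$ is
$$\exp\big(N[(1-c)\mathrm{Ent}(\rho)+\tfrac c2\mathrm{Ent}(\pi)]+O(\log N)\big).$$
Their contribution to $\mathcal Z_\beta$ therefore has exponent
$$-\varphi(\beta)-\tfrac c2D(\pi\|\pi_\beta)+(c-1)D(\rho\|u).$$
By Jensen's inequality,
$$D(\pi\|\pi_\beta)-2D(\rho\|u)\ge-\log\frac{1-w\|\rho\|_2^2}{1-w/q}\ge0 .$$
So the exponent is at most $-\varphi(\beta)-\frac12D(\pi\|\pi_\beta)$. There are polynomially many $\pi$.

(ii) By (i), only $\pi$ near $\pi_\beta$ matter. Under $\mathbb P_\pi$, the ball around a vertex is asymptotically the tree Markov chain with pair law $\pi$, which depends continuously on $\pi$. Given $\sigma$, the graph is generated by a uniform ordering of the half-edges in each color class. One transposition changes the average by $O(1/N)$, so Azuma's inequality applies.

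(iii) Restrict $Z_\beta$ to configurations whose color classes differ in size by at most one. The first moment has exponent $\ell-\varphi$. For the second moment, repeat the computation in (i) with $q^2$ colors. Pairs with overlap matrix $\rho$ contribute an exponent of at most
$$2(\ell-\varphi)-D(\rho\|u\otimes u)+\tfrac c2\log\big(1+\theta^2(q^2\|\rho\|_2^2-1)\big)+o(1).$$
Achlioptas and Naor [13, Theorem 7] prove that the second and third terms have a nonpositive sum when $\rho$ has uniform marginals, $\theta=1/(q-1)$ and $c\le2(q-1)\log(q-1)$. The same then holds for smaller $\theta$. The Paley–Zygmund inequality gives the claim with probability $e^{-o(N)}$, and Azuma's inequality for $\log Z_\beta$ gives it whp. ∎

We may thus take $W_0=\beta_0cN/2$ for the uniform start, and $W_0=N\varphi(\beta_0)+o(N)$ for the equilibrium start.

For $\beta'<\beta$ we have $\mathcal Z_\beta(H\ge hN)\le e^{-(\beta-\beta')hN}\mathcal Z_{\beta'}(\text{all pairs})$. Hence, for $0\le\beta'<\beta_t$,
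$$\mathbb P\big(W_t\le yN,\ H(\sigma_t)\ge hN\big)\le\exp\big(N[y-\varphi(\beta')-(\beta_t-\beta')h+o(1)]\big).\tag{2}$$

## Local equilibrium

Assume $n/N\to\infty$, and fix a bounded interval of values of $\beta$. A property holds *typically* if the expected number of steps in this interval at which it fails is $o(n)$. Let $\Pi_\Lambda$ denote resampling of the spins in $\Lambda$ at the current temperature.

**Lemma 3.** *For each vertex or edge $x$, let $f_x$ be a function of the spins within a fixed distance of $x$, and let $\Lambda_x$ lie within that distance. Suppose that the $f_x$, which may depend on $G$ and $t$, are uniformly bounded. Then for every $\eta>0$, typically*
$$\Big|\frac1N\sum_x(f_x-\Pi_{\Lambda_x}f_x)(\sigma_t)\Big|\le\eta .$$

*Proof.* We use the free energy argument of [14]. Fix $G$, let $\nu_t$ be the law of $\sigma_t$, and put
$$F_t=\nu_t(H)+T_tD(\nu_t\|u^{\otimes N})\ge0 .$$
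At a fixed temperature this is $TD(\nu\|\mu)$ plus a constant. The chain rule gives $D(\nu\|\mu)=D(\nu\|\nu\Pi_v)+D(\nu\Pi_v\|\mu)$. By convexity, and because $T_t$ decreases,
$$F_{t+1}\le F_t-\frac{T_t}N\sum_vD(\nu_t\|\nu_t\Pi_v).\tag{3}$$
Since $F_0=O(N)=o(n)$, Pinsker's inequality shows that $\|\nu_t-\nu_t\Pi_v\|_{\rm TV}\to0$ on average over $v$ and over the steps in the interval.

For bounded $\beta$, the kernel $\Pi_{\Lambda_x}$ is approximated to any accuracy by a bounded number of single-spin updates in $\Lambda_x$. Thus $\|\nu_t-\nu_t\Pi_{\Lambda_x}\|_{\rm TV}\to0$ on average as well.

Put $g_x=f_x-\Pi_{\Lambda_x}f_x$ and $\bar g=N^{-1}\sum_xg_x$. Changing the spins in $\Lambda_x$ changes $\bar g$ by $O(1/N)$, and $\Pi_{\Lambda_x}g_x=0$. So $\Pi_{\Lambda_x}(g_x\bar g)=O(1/N)$. It follows that $\nu_t(\bar g^2)=N^{-1}\sum_x\nu_t(g_x\bar g)$ tends to zero on average over $t$. ∎

We control the work through the following *comparison principle*. Let $Y$ be a nondecreasing, continuous, piecewise $C^1$ function on the interval, and let $\eta_0>0$. Suppose that whp $W_t\le NY(\beta_t)+o(N)$ at the start of the interval, and that for every $\eta>0$, typically,
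$$W_t\le N(Y(\beta_t)+\eta_0)\quad\Longrightarrow\quad H(\sigma_t)\le N(Y'(\beta_t)+\eta).\tag{4}$$
Then whp $W_t\le NY(\beta_t)+o(N)$ throughout the interval.

To see this, sum the increments of $W$ up to the first failure of the premise of (4). Since $\beta_{t+1}-\beta_t=O(1/n)$ and $H\le cN/2$, the atypical steps contribute $o(N)$ whp. For small $\eta$ the premise therefore never fails. Then let $\eta\to0$.

## The liquid phase

In this section $c\le c_d+q\ell^{-15}$. Set
$$\beta_1=14\log\ell .$$
We show that the annealing does almost no excess work before $\beta_1$. The first step is that thermal noise compensates for the extra edges.

**Lemma 4.** *On the $(c-1)$-ary tree with channel $P_\beta$, the posterior law of the root given depth $h$ tends to $u$ in mean square, uniformly in $\beta\le\beta_1$.*

*Proof.* For two observations of a color $X$, write $O\preceq O'$ if
$$\mathbb E\,\mathrm{Var}(f(X)\mid O)\ge\mathbb E\,\mathrm{Var}(f(X)\mid O')$$
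for every $f$ and every prior. This is a form of the "less noisy" order [15]. It holds when $O$ can be simulated from $O'$. By the law of total variance, it is preserved when $X$ is first passed through a channel. It is preserved when a conditionally independent observation is added to both sides, because conditioning on that observation only changes the prior. Hence it is preserved under taking independent copies.

Let $k=c-1$ and $k_0=c_d-2$. Let $O_h$ be the colors at depth $h$ of the $k_0$-ary tree with channel $P_\infty$. This tree is not reconstructible. It suffices to prove by induction that depth $h$ of our tree is $\preceq O_h$.

Let $Q_p$ apply $P_\infty$ with probability $p$ and output a uniform color otherwise. Then $P_\beta=Q_p$ with $1-p\ge e^{-\beta}\ge\ell^{-14}$. Let $V$ be the observation obtained by applying $Q_{1-1/q}$ and then $O_h$. By induction, depth $h+1$ of our tree is $\preceq(I,V_1,\dots,V_I)$, where the $V_i$ are conditionally independent copies of $V$ and
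$$I\sim\mathrm{Bin}\big(k,\ p/(1-1/q)\big).$$
Also $(V_1,\dots,V_{k_0})\preceq O_{h+1}$. Writing $v_j=\mathbb E\,\mathrm{Var}(f(X)\mid V_1,\dots,V_j)$, we must prove $\mathbb Ev_I\ge v_{k_0}$. This is clear if $k\le k_0$, so let $\Delta=k-k_0\ge1$.

Let $L(a)$ be the likelihood of $V$ given $X=a$, relative to the law of $V$ under a uniform $X$. Write $\mathbb E_0$ for expectation under the latter law. Then $1/q\le L\le2$. By color symmetry there is $\lambda\ge0$ such that $\mathbb E_0(g\cdot L)^2=\lambda\|g\|_2^2$ for every $g$ of sum zero.

Let $\xi_j$ be the posterior after $j$ observations, and let $g_j(a)=\xi_j(a)(f(a)-\xi_j\cdot f)$. Then
$$\delta_j:=v_j-v_{j+1}=\mathbb E\,\mathbb E_0\frac{(g_j\cdot L)^2}{\xi_j\cdot L},\qquad\text{so}\qquad\tfrac12\lambda\,\mathbb E\|g_j\|_2^2\le\delta_j\le q\lambda\,\mathbb E\|g_j\|_2^2 .$$
Since $\xi_{j+1}\le2q\,\xi_j$,
$$\|g_{j+1}\|_1\le2\sum_a\xi_{j+1}(a)|f(a)-\xi_j\cdot f|\le4q\|g_j\|_1 .$$
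Thus $\delta_{j+i}\le2q^2(4q)^{2i}\delta_j\le q^{5i}\delta_j$ for $i\ge1$, and
$$\mathbb Ev_I-v_{k_0}\ge\delta_{k_0-1}\big[\mathbb P(I<k_0)-\Delta q^{5\Delta}\,\mathbb P(I\ge k_0)\big].$$
By (1), $k-I$ has mean at least $q\ell^{-13}/4$, while $\Delta\le q\ell^{-15}+1$. Chernoff's bound gives $\mathbb P(I\ge k_0)\le\exp(-q\ell^{-13}/32)$. As $\Delta q^{5\Delta}=\exp(O(q\ell^{-14}))$, the bracket is positive. ∎

Next we run belief propagation from a configuration $\sigma$, as in [1]:
$$\psi^0_{i\to j}=\delta_{\sigma_i},\qquad\psi^{R+1}_{i\to j}\propto\prod_{k\in\partial i\setminus j}P_\beta\psi^R_{k\to i},\qquad\pi^R_{ij}(a,b)\propto\pi_\beta(a,b)\,\psi^R_{i\to j}(a)\,\psi^R_{j\to i}(b).$$
If the neighborhood of $e=(ij)$ is a tree, $\pi_e^R$ is the conditional law of $(\sigma_i,\sigma_j)$ given the spins at distance at least $R$ from $e$. Put
$$X_R=\frac1N\sum_e\|\pi_e^R-\pi_\beta\|_2^2,\qquad\Delta_R=\frac1N\sum_e\|\pi_e^R-\pi_e^{R+1}\|_2^2 .$$
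The next lemma says that the liquid fixed point is isolated.

**Lemma 5.** *There is $x_0=x_0(q,c)>0$ with the following property. Along any sequence of graphs satisfying (G1)–(G3), configurations, depths $R\ge1$ and values $\beta\le\beta_1$, if $X_R\le x_0$ and $\Delta_R\to0$, then $X_R\to0$.*

*Proof.* Constants here depend on $q$ and $c$ only. All messages with $R\ge1$ have entries bounded away from zero. They are continuous functions of the edge beliefs, so $\psi^{R+1}-\psi^R=o(1)$ on average.

Let $m_i\propto\prod_{k\in\partial i}P_\beta\psi^R_{k\to i}$ and $r_i=qm_i-1$. Norms $|\cdot|$ and inner products of the $r_i$ are taken in $L^2(u)$. Write $\pi_e=\pi_e^R$ and
$$J_i=D(m_i\|u)+D(u\|m_i),\qquad J_e=D(\pi_e\|\pi_\beta)+D(\pi_\beta\|\pi_e).$$
Then $J_i\asymp|r_i|^2$, and $J_i=(1+O(|r_i|))|r_i|^2$.

The marginals of $\pi_{ij}$ are $m_i$ and $m_j$ up to $o(1)$ on average. Up to additive constants, $\log(\pi_{ij}/\pi_\beta)=\log\psi^R_{i\to j}+\log\psi^R_{j\to i}$ and $\sum_j\log\psi^{R+1}_{i\to j}=(c-1)\log m_i$. Hence $\sum_eJ_e=(c-1)\sum_iJ_i+o(N)$. Equivalently,
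$$\mathcal J:=\sum_iJ_i=\sum_e\Gamma_e+o(N),\qquad\Gamma_{ij}=J_i+J_j-J_{ij}.\tag{5}$$
After changing the $\pi_e$ by $o(1)$ on average, keeping their entries bounded below, we may assume that their marginals are exactly $m_i$ and $m_j$.

*Two bounds on $\Gamma$.* The chain rule and data processing give $J_{ij}-J_j\ge D(m_i\|P_\beta m_j)$. So for some $\kappa>0$,
$$\Gamma_{ij}\le J_i-\kappa|r_i+\theta r_j|^2 .\tag{6}$$
If $|r_i|,|r_j|\le\tau$, then with $s=|r_i|^2+|r_j|^2$ we also have
$$\Gamma_{ij}\le-2\theta\langle r_i,r_j\rangle+C\tau s .\tag{7}$$
This is immediate if $J_{ij}>2s$. Otherwise $g=\pi_{ij}/\pi_\beta-1$ is $O(\tau)$, and $J_{ij}=(1+O(\tau))\pi_\beta(g^2)$. For $f(a,b)=r_i(a)+r_j(b)$,
$$\pi_\beta(g^2)\ge2\pi_\beta(gf)-\pi_\beta(f^2)=s+2\theta\langle r_i,r_j\rangle,$$
which gives (7).

*The bulk.* Let $S_0=\{i:|r_i|>\tau\}$. Since $3\theta\sqrt c\le1/4$, we can fix $\tau$ so small that (7) and (G1) give, for every $S\supset S_0$,
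$$\sum_{e\cap S=\emptyset}\Gamma_e\le\frac12\sum_{i\notin S}J_i .\tag{8}$$
Taking $S=S_0$ and using (5), we get $\mathcal J\le C|S_0|+o(N)$.

*The large messages.* Let $S_k$ be the set of vertices within distance $k$ of $S_0$. Given an integer $k_1$, choose $k<k_1$ such that $S_{k+1}\setminus S_k$ carries at most $\mathcal J/k_1$ of the sum $\mathcal J$. Put $S=S_k$. By (6), the edges leaving $S$ contribute at most $c\mathcal J/k_1$ to (5).

Given $\eta$, choose $x_0$ so small that $|S|\le c^{k_1+1}|S_0|\le\alpha(\eta)N$. Take a rooted spanning tree of each component of $S$. By (G2) and (G3), at most $2\eta|S|+o(N)$ edges inside $S$ are left out. Put $\zeta_i=r_i$ at the roots and $\zeta_i=r_i+\theta r_{{\rm parent}(i)}$ elsewhere. Combining (5), (6) and (8),
$$\sum_{i\in S}|\zeta_i|^2\le C\big(k_1^{-1}+\eta c^{k_1+1}\big)|S_0|+o(N).$$

Fix $h$ with $2^{-h}q\le\tau/2$. Expanding $r_i$ along its ancestors shows that each $i\in S_0$ is within distance $h$ of a vertex with $|\zeta|\ge\tau/4$. The left side is therefore at least $\kappa'|S_0|$, with $\kappa'>0$ independent of $k_1$ and $\eta$. Choose $k_1$ large and then $\eta$ small. We obtain $|S_0|=o(N)$. Hence $\mathcal J$ and $\sum_eJ_e$ are $o(N)$, and $X_R\to0$. ∎

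**Proposition 6.** *In the setting of Theorem 1, whp $W_t\le N(\varphi(\beta_1)+\ell^{-13})+o(N)$ when $\beta_t$ reaches $\beta_1$.*

*Proof.* By Lemmas 4 and 2(ii), there are $R_0\ge1$ and $\kappa>0$ such that
$$\mathcal Z_\beta(X_{R_0}>x_0/2)\le e^{-N(\varphi(\beta)+\kappa)}\qquad\text{for all }\beta\le\beta_1 .$$
Take $T_0$ so large that $\beta_0c/2\le\min(\kappa/3,\ell^{-13})$. We check (4) for $Y=\varphi+\beta_0c/2$ and $\eta_0=\kappa/3$.

By Lemma 1, the premise of (4) implies $X_{R_0}\le x_0/2$, outside an event of exponentially small probability.

Apply Lemma 3 to $f_e=(\pi_e^R-\pi_e^{R+1})\cdot(\pi_e^{R+1}-\pi_\beta)$, with $\Lambda_e$ the set of vertices within distance $R$ of $e$. On tree neighborhoods $\Pi_{\Lambda_e}f_e=0$. Apply it also to the indicator that $e$ is violated. For each fixed $R\ge1$, typically and up to arbitrarily small errors,
$$X_R-X_{R+1}=\Delta_R,\qquad\frac HN=\frac1N\sum_e\sum_a\pi_e^R(a,a)\le\varphi'(\beta_t)+C\sqrt{X_R}.$$
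For any fixed $R_1$, the first relation provides $R\in[R_0,R_0+R_1)$ with $X_R\le x_0$ and $\Delta_R\le x_0/R_1$. By Lemma 5, $X_R$ is as small as we wish when $R_1$ is large. The second relation then gives (4). ∎

## Unfrozen states

Fix $\gamma\in(0,1)$ and assume now only that $c\le q(\ell+\log\ell+\gamma)$. By (1), this covers both Theorem 1 and Theorem 2(a).

We use a version of the whitening procedure [8]. Let $j_0$ be an integer, chosen in Lemma 7. Given $(G,\sigma)$, define increasing sets of *mobile* vertices, starting from $M_0=\emptyset$.

- For $j<j_0$, a vertex $v$ is in $M_{j+1}$ if, for some color $a\ne\sigma_v$, it has at most $(\log\ell)^2$ neighbors of color $a$ and all of them are in $M_j$.
- For $j\ge j_0$, a vertex is in $M_{j+1}$ if it is in $M_j$ or has fewer than $q/2$ neighbors outside $M_j$.

Let $U_j$ be the complement of $M_j$. Call $\sigma$ *unfrozen* if $|U_{j_0}|\le N/(8\ell)$.

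The important feature of the next bound is its rate, which is a power of $1/\log q$. A power of $1/q$ would not suffice.

**Lemma 7.** *There is $j_0=O_\gamma(\log\log\ell)$ such that, for $q\ge q_0(\gamma)$ and uniformly in $\beta$,*
$$\mathcal Z_\beta(\sigma\text{ is not unfrozen})\le\exp\big(-N(\varphi(\beta)+\ell^{-6})+O(\log N)\big).$$

*Proof.* In this proof, asymptotic notation not involving $N$ refers to $q\to\infty$. By Lemma 2(i) and Pinsker's inequality, it suffices to consider $\pi$ within total variation $\ell^{-3}$ of $\pi_\beta$. Such a $\pi$ is within $2\ell^{-3}$ of $u\otimes u$. Let $\rho$ be its marginal.

Put $\kappa=(1-\gamma)/10$ and define
$$y_0=0,\qquad y_{j+1}=\min\{e^{y_j-\gamma-5\kappa},\ 3\log\ell\},\qquad p_j=y_j/\ell .$$
We have $y_1\ge1/e$ and $e^{y-\gamma-5\kappa}\ge e^{5\kappa}y$. So the value $3\log\ell$ is reached after $O(\log\log\ell)$ steps. Let $j_0-1$ be the first index where this happens.

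*Independent vertex data.* Label each half-edge with the color of its partner. A half-edge has *kind* $(a,b)$ if its vertex has color $a$ and its label is $b$. Give each half-edge also an independent uniform *rank* in $[0,1]$.

Under $\mathbb P_\pi$, colors and labels can be generated independently for each vertex, with color law $\rho$ and independent labels of law $\pi_{ab}/\rho_a$, and then conditioned on their total counts. The conditioning event has polynomially small probability in $N$. The kinds $(a,b)$ and $(b,a)$ are then matched uniformly.

The *type* of a vertex records its color, its labels, and the position of each of its ranks relative to the $p_j$. Let $Q$ be the unconditioned law of a type. The number of types does not depend on $N$. By the method of types, outside an event of probability $e^{-N\ell^{-6}+O(\log N)}$,
$$\text{the empirical law of the types is within total variation }\ell^{-3}\text{ of }Q.\tag{9}$$

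*Revealing the matching.* Start with $V_0=\emptyset$. In round $j=0,\dots,j_0-1$, repeat the following as long as it is possible for some $a\ne b$. Take the first unmatched half-edge of kind $(a,b)$ at a vertex of $V_j$, in a fixed order. Match it to the unmatched half-edge of kind $(b,a)$ of least rank, provided that this rank is below $p_j$. We call the first half-edge active and the second passive.

At the end of the round, call $(a,b)$ *open* if no half-edge of that kind with rank below $p_j$ remains unmatched. Form $V_{j+1}$ by adding to $V_j$ every vertex $v$ with the following property: for some $b\ne\sigma_v$ with $(\sigma_v,b)$ open, $v$ has at most $(\log\ell)^2$ half-edges labeled $b$, all of rank below $p_j$. After the last round, complete the matching uniformly.

The resulting matching is uniform. Indeed, every decision depends only on the colors, the labels, the unordered set of ranks of each kind, and the matched half-edges with their ranks. Given this information, the unmatched half-edge of least rank is uniform within its kind. Moreover, a matched half-edge at a vertex outside $V_j$ was passive, so its partner is in $V_j$. By induction, $V_j\subset M_j$.

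We will use the following criterion. The pair $(b,a)$ is open in round $j$ if
$$\#\{\text{kind }(a,b),\text{ at }V_j,\text{ rank}\ge p_j\}\ \ge\ \#\{\text{kind }(b,a),\text{ rank}<p_j\}.\tag{10}$$
If it were not open, all half-edges counted on the left would be matched. By their ranks they would be active. They would use distinct half-edges counted on the right and still leave one unmatched, a contradiction.

*Most pairs stay open.* Assume (9). Call $(a,b)$ *regular* if $a\ne b$ and the numbers $q^2\pi_{ab}$, $q\rho_a$, $q\rho_b$ are all within $\ell^{-3/2}$ of $1$. Let $\omega_j$ be the fraction of pairs that are not both regular and open in round $j$. Every pair is open in round $0$, so $\omega_0=O(\ell^{-3/2})$.

Call a color $a$ *rich* in round $j$ if at least $(1-\kappa)q$ pairs $(a,a')$ are regular and open. At most a fraction $\omega_j/\kappa$ of the colors are not rich.

Fix a rich color $a$ and a color $b$, and regard the set of open pairs as given. Under $Q$, consider $c-1$ of the half-edges of a vertex of color $a$. For a regular open pair $(a,a')$ with $a'\ne b$, let $E_{a'}$ be the event that none of these half-edges has label $a'$ and rank at least $p_j$, and that at most $(\log\ell)^2$ have label $a'$ and smaller rank.

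We have $c\pi_{aa'}/\rho_a\le\ell+\log\ell+\gamma+o(1)$. Given the first condition, the second count has mean $O(\log\ell)$. Therefore
$$Q(E_{a'})\ge(1-o(1))\frac{e^{y_j-\gamma}}{q\ell}.$$
These events are decreasing in disjoint groups of multinomial counts, which are negatively associated [17]. Hence
$$Q\Big(\bigcup_{a'}E_{a'}\Big)\ge1-\exp\big(-e^{y_j-\gamma-2\kappa}/\ell\big).\tag{11}$$
If the remaining half-edge has label $b$, this event places the vertex in $V_{j+1}$.

Let $j+1<j_0$, and compare the two sides of (10) in round $j+1$. Since $e^{y_j-\gamma-2\kappa}/\ell\ge e^{3\kappa}p_{j+1}$ and $p_{j+1}=o(1)$, the $Q$-mean per vertex of the left side is at least $(1+2\kappa)c\pi_{ab}p_{j+1}$. That of the right side is $c\pi_{ab}p_{j+1}$. For a regular pair, the margin is at least a constant times $c/(q^2\ell)$.

The set $V_{j+1}$ is a union of types, and (9) applies to all such unions at once. So the deviations of these counts from their means, per vertex and summed over all pairs, are at most $4c\ell^{-3}$. They can exceed the margin for only a fraction $O(\ell^{-2})$ of the pairs. Thus
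$$\omega_{j+1}\le\omega_0+\omega_j/\kappa+O(\ell^{-2}),$$
and $\omega_j\le\ell^{-3/2+o(1)}$ for all $j<j_0$.

In the last round, the right side of (11) is at least $1-e^{-\ell^2/e}$. Using (9) once more, the fraction of vertices outside $V_{j_0}$ is at most $\ell^{-3/2+o(1)}<1/(8\ell)$. ∎

We record two deterministic consequences. First, if $|U|\le N/(8\ell)$, a vertex has on average at most $q/4$ neighbors in $U$. By (G1), at most $144c|U|/q^2\le q^{-2/3}|U|$ vertices have $q/2$ or more. Hence, for unfrozen $\sigma$,
$$|U_{j_0+s}|\le q^{-2s/3}N\qquad(s\ge0).\tag{12}$$

Second, fewer than $q/4$ colors occur more than $8\ell$ times among the neighbors of a vertex. So a vertex that becomes mobile after round $j_0$ has at least three colors, other than its own, that occur at most $8\ell$ times among its neighbors and only on vertices that became mobile earlier.

Give each mobile vertex a *target* color: one of these three, or, in the first $j_0$ rounds, the color that first made it mobile. Its *blockers* are its neighbors of the target color. The *rearrangement* of $v$ consists of $v$, its blockers, their blockers, and so on. Since $(1+(\log\ell)^2)^{j_0}\le\ell$, the rearrangement of a vertex in $M_{j_0+s}$ has size at most
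$$\ell(9\ell)^s.\tag{13}$$

## Descending the canyon

We can now prove the first conclusion of Theorems 1 and 2(a).

Suppose that $v\in M_j$ is an endpoint of a violated edge, and that its ball of radius $j+1$ is a tree. Move every vertex of its rearrangement to its target. All edges touching the rearrangement become proper. For an edge joining a vertex to its blocker, this is because the blocker leaves its color. For an edge leaving the rearrangement, it is because the outer vertex is not a blocker. So $H$ decreases by at least one.

Let $S$ bound the size of the rearrangement. The old configuration is determined by the new one, a connected set containing $v$, and the old colors on that set. This gives at most $\sum_{s\le S}(ecq)^s\le q^{3S}$ preimages. Thus, if $f_v$ indicates that $v\in M_j$ is an endpoint of a violated edge, and $\Lambda_v$ is the ball of radius $j$,
$$\Pi_{\Lambda_v}f_v\le q^{3S}e^{-\beta}.$$

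Put $\beta_2=\ell^6$. For $\beta_2(9\ell)^s\le\beta<\beta_2(9\ell)^{s+1}$, take $j=j_0+3+s$. By (13), $q^{3S}\le e^{\beta/2}$. Lemma 3 and (12) show that, for every $\eta>0$, typically an unfrozen $\sigma_t$ satisfies
$$H(\sigma_t)/N\le g(\beta_t)+\eta,\qquad g(\beta)=c\,e^{-\beta/2}+c\,q^{-2-2s/3}.\tag{14}$$
Summing a geometric series gives $\int_{\beta_2}^\infty g=O(\ell^8/q)$.

Let $\beta'=\beta_1-1$ and $e_1=10\ell^{-13}$. Take $\eta_0=e_1/2$ and define
$$Y(\beta)=\begin{cases}\varphi(\beta')+e_1(\beta-\beta')-\eta_0,&\beta_1\le\beta\le\beta_2,\\[2pt] Y(\beta_2)+\int_{\beta_2}^\beta g,&\beta\ge\beta_2.\end{cases}$$
Since $\varphi(\infty)-\varphi(\beta')\le\frac c2\,e^{-\beta'}/(q-1)\le3\ell^{-13}$, we have
$$Y(\beta_1)\ge\varphi(\infty)+2\ell^{-13},\qquad Y(\infty)+\eta_0\le\varphi(\beta')+\tfrac12\ell^{-6}.\tag{15}$$

The first inequality provides the initial condition for the comparison principle. In Theorem 1 it does so at $\beta_1$, by Proposition 6. In Theorem 2(a) it does so at $\beta_0\ge\beta_1$, because $W_0=N\varphi(\beta_0)+o(N)$.

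On $[\beta_1,\beta_2]$, condition (4) follows from (2). Beyond $\beta_2$, Lemmas 1 and 7 and the second inequality in (15) show that the premise of (4) forces $\sigma_t$ to be unfrozen, outside an event of exponentially small probability. Then (14) gives (4).

Hence $W_t\le NY(\infty)+o(N)$ whp on every bounded interval. Fix a large $\beta$, and let $t$ be the first step with $\beta_t\ge\beta$. Applying Lemmas 1 and 7 and the bound (2) at this step, we find that whp
$$\sigma_t\text{ is unfrozen}\qquad\text{and}\qquad H(\sigma_t)/N\le\frac{\ell^{-6}}{\beta-\beta'}.\tag{16}$$
Finally, (3) gives $\mathbb EH(\sigma_n)\le\mathbb EH(\sigma_t)+N\ell/\beta$. Letting $N\to\infty$ and then $\beta\to\infty$ proves that $H(\sigma_n)/N\to0$. ∎

## From low energy to a solution

We prove the second conclusion of Theorems 1 and 2(a). Let $\sigma$ satisfy (16), with $\beta$ large. By (12), every vertex eventually becomes mobile.

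Call the vertices of $U_{j_0}$ *deep*. Each deep vertex has three *designated* colors, found after (12). Each other vertex is given three designated colors arbitrarily.

Let $\mathcal D_0$ consist of the endpoints of violated edges and their deep neighbors. Enlarge it to a set $\mathcal D$ by repeatedly adding, for each deep member, its deep neighbors of a designated color. Then every neighbor of $v\in\mathcal D$ that carries a designated color of $v$ lies in $\mathcal D\cup M_{j_0}$.

A deep vertex of $M_{j_0+s}$ generates at most $(25\ell)^s$ vertices. By (12), for every $s\ge0$,
$$|\mathcal D|\le(25\ell)^s|\mathcal D_0|+N\sum_{i\ge s}q^{-2i/3}(25\ell)^{i+1}.$$
So $|\mathcal D|/N$ is arbitrarily small when $\beta$ is large.

*Ordering.* Let $r=2j_0+2$ and $v\in\mathcal D'\subset\mathcal D$. Call a neighbor $x$ of $v$ *busy* if some non-backtracking walk $v,x,\dots$ of length at most $r$ reaches $\mathcal D'$ or revisits a vertex.

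Some $v\in\mathcal D'$ has at most two busy neighbors. Otherwise, take three such walks from every vertex of $\mathcal D'$. Their union has at most $(3r+1)|\mathcal D'|$ vertices, minimum degree at least two, and degree at least three on $\mathcal D'$. It thus has at least $1+1/(6r+2)$ edges per vertex, which contradicts (G3) when $|\mathcal D|/N$ is small.

Place such a vertex last, remove it, and repeat. This orders $\mathcal D$ so that each vertex has at most two busy neighbors relative to itself and the earlier vertices.

*Recoloring.* Erase the colors on $\mathcal D$, which leaves a proper partial coloring. Treat each $v\in\mathcal D$ in order. Give $v$ a designated color $a$ not currently carried by a busy neighbor. Each non-busy neighbor $x\notin\mathcal D$ with $\sigma_x=a$ lies in $M_{j_0}$. Move the rearrangement of each such $x$ to its targets, stopping the recursion at vertices of $\mathcal D$.

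All moved vertices are reached from $v$ within $j_0$ steps through non-busy neighbors. Together with $v$ they therefore induce a tree.

Every earlier change took place within distance $j_0$ of an earlier vertex, along a path avoiding $v$. So no earlier change has touched a non-busy neighbor of $v$, a moved vertex, or a neighbor of a moved vertex. These vertices still have their original colors or are uncolored. The argument of the previous section now shows that the partial coloring stays proper.

At the end the coloring is complete and proper. The procedure takes polynomial time and changes at most $(1+c\ell)|\mathcal D|$ spins. ∎

## Comparison with previous approaches

The closest rigorous work is by Galanis, Štefankovič and Zhang [18]. They prove that an annealing with block updates and a final acceptance test samples the Potts antiferromagnet and proper colorings on random regular graphs in time $N^2(\log N)^{O(1)}$, under strict non-reconstruction. Galanis and Zhang [19] sample colorings of sparse Erdős–Rényi graphs of large mean degree $c$ when $q\ge c/\log c$.

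Proposition 6 belongs to that regime. It gives less than sampling, but it applies to the single-spin dynamics and the time scale of [1]. What is new in Theorem 1 is the range $c\ge c_d$, where the correlation decay behind those results fails at zero temperature. To our knowledge, annealing had not been proved to reach zero energy in this range.

For three colors on Erdős–Rényi graphs, a greedy list algorithm is known to work up to mean degree $4.03$ [20], just beyond the clustering value $4$. For large $q$, Sly and Zhang [7] proved that a reconstructible but unfrozen phase exists, and raised the question of analyzing algorithms in it. Theorem 1 does this for the first $q/(\log q)^{15}$ degrees of that phase. The gain is of lower order than $c_d$, so it is consistent with the conjectured algorithmic barrier at $(1+o(1))q\log q$ [12].

The cavity treatment [1,2] assumes that the annealing follows one equilibrium state from the dynamical temperature downwards. We neither assume nor prove this. The work bound remains valid if the state splits or melts, which is why the instabilities found in [2,3] do not affect the argument.

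## Where canyons become valleys

It remains to prove Theorem 2(b). The idea of combining a frozen core with the sparsity of small sets is taken from Molloy's work on proper colorings [8]. Here the core must also trap violated edges. Write $\sigma=\sigma_0$, and put
$$z=1/\ell,\qquad\lambda=e^{-\varepsilon/2},\qquad m=\lceil\log z/\log\lambda\rceil .$$

*A frozen core.* Give each directed edge an *index* in $\{1,\dots,m,\infty\}$. Start with all indices equal to $1$ and iterate the following rule. The new index of $i\to j$ is the least $h\in\{1,\dots,m\}$ such that, for every color $a\ne\sigma_i$, among the edges $k\to i$ with $k\ne j$ and $\sigma_k=a$, either two have finite index or one has index less than $h$. It is $\infty$ if there is no such $h$. The rule is monotone, so the indices only increase.

For the broadcast process at any temperature, we claim that at every iteration
$$\mathbb P(\text{index}>h)\le z_h:=\max(z,\lambda^h),\qquad0\le h\le m .$$
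By symmetry, the index of a child is independent of its color. By monotonicity, we may assume equality in the claim for the children.

A given color fails at level $h$ only if no child of that color has finite index, or if exactly one does and its index exceeds $h-1$. Let $L=c/(q-1+e^{-\beta})\ge\ell+\log\ell+1+\varepsilon$. A union bound over the colors gives, as $q\to\infty$,
$$\mathbb P(\text{index}>h)\le(1+o(1))\,qLe^{-L(1-z)}\big(L^{-1}+z_{h-1}-z\big)\le\lambda z_{h-1}\le z_h .$$
Here we used $qLe^{-L(1-z)}\le e^{-\varepsilon}+o(1)$ and $L^{-1}\le z$. This proves the claim.

Given $\eta>0$, stop after a large fixed number of iterations. Call an edge *unsettled* if its index would change at the next one. By Lemma 1 at $t=0$ and Lemma 2(ii), whp both of the following hold.

- At most $\eta N$ directed edges are unsettled.
- At least $e'N$ violated edges have finite index in both directions, where $e'=\frac12(1-z)^2\varphi'(\beta_0)>0$ does not depend on $\eta$.

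*An energy barrier.* For a configuration $\tau$, let $\mathcal E(\tau)$ be the set of edges $i\to j$ of finite index with $\tau_i\ne\sigma_i$. We show that there are $\alpha_0,C>0$, independent of $T_0$ and $\eta$, such that
$$|\mathcal E(\tau)|\le\alpha_0N\quad\Longrightarrow\quad|\mathcal E(\tau)|\le C\,(H(\tau)+\eta N).\tag{17}$$

Call an edge $i\to j$ of $\mathcal E$ an *end* if it is unsettled or if $i$ lies on an edge violated by $\tau$. The number of ends is $n_e\le2cH(\tau)+\eta N$.

For any other edge $i\to j$ of $\mathcal E$, its *predecessors* are the edges $k\to i$ of finite index with $k\ne j$ and $\sigma_k=\tau_i$. They belong to $\mathcal E$, because $\tau_k\ne\tau_i$. Either there are at least two, and we call $i\to j$ a *fork*, or there is one of smaller index. Following predecessors, we reach a fork or an end within $m$ steps. So, with $C_1=c^{m+1}$, a subset of $\mathcal E$ that is closed under predecessors and contains $f$ forks has size at most $C_1(f+n_e)$.

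Let $\mathcal E'$ consist of the predecessors of the forks of $\mathcal E$, their predecessors, and so on. Let $f$ be its number of forks, and let $G'$ be the undirected graph formed by its edges. In $G'$:

- the head of each edge of $\mathcal E'$ has degree at least two, since that edge precedes either a fork or another edge of $\mathcal E'$;
- the tail of an edge of $\mathcal E'$ that is not an end has degree at least two;
- the tail of a fork of $\mathcal E'$ has degree at least three.

Hence $2(|E(G')|-|V(G')|)\ge f/c-n_e$. Also $|V(G')|\le2C_1(f+n_e)$. For small $\alpha_0$, property (G3) with parameter $1/(8cC_1)$ gives
$$f/c-n_e\le(f+n_e)/(2c).$$
So $f\le(2c+1)n_e$, and $|\mathcal E'|\le C_1(2c+2)n_e$. Every fork of $\mathcal E$ has a predecessor in $\mathcal E'$, so $\mathcal E$ has at most $c|\mathcal E'|$ forks. This proves (17).

*The cooling does not cross the barrier.* Put $h_0=2\ell T_0$. Since $\varphi(\infty)<\ell$, Lemma 2(iii) gives $Z_{\beta_0}\ge1$ whp. The law of $\sigma_0$ is then at most $q^{-2N}e^{-\beta_0(H-h_0N)}$.

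Kill the chain when $H>h_0N$. The surviving law stays below $q^{-2N}e^{-\beta_t(H-h_0N)}$. Indeed, a heat bath step preserves this bound, and on $\{H\le h_0N\}$ the bound increases with $\beta_t$. Each step therefore kills a mass of at most $q^{-N}$. As $n\le2^N$, whp $H(\sigma_t)\le h_0N$ for all $t\le n$.

Choose $T_0$ with $Ch_0\le\alpha_0/4$, and then $\eta$ with $C\eta\le\min(\alpha_0/4,e'/2)$. The quantity $|\mathcal E(\sigma_t)|$ starts at zero and changes by at most $c$ in one step. By (17) it never lies in $(\alpha_0N/2,\alpha_0N]$. So the conclusion of (17) holds at all times.

Each of the $e'N$ violated edges found above is either still violated or contributes an edge to $\mathcal E(\sigma_t)$. Therefore
$$e'N\le H(\sigma_t)+C\,(H(\sigma_t)+\eta N),$$
and $H(\sigma_t)\ge e'N/(2+2C)$ for all $t\le n$. ∎

## Conclusions

For the coloring of random regular graphs with many colors, the clustering transition does not stop slow simulated annealing. The annealing reaches zero energy density for a number of further degrees that grows almost linearly in $q$. For equilibrium states prepared at low enough temperature, the change from canyons to valleys occurs at the rigidity threshold, up to $o(q)$ degrees.

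Several parts of the picture in [1] remain open. We have not located the exact threshold of annealing from high temperature. In particular, Theorem 2(b) concerns equilibrium initial states and does not show that this annealing fails beyond rigidity. We have not optimized the exponent $15$, and we do not know whether the annealing succeeds on a positive fraction of the interval between clustering and rigidity. Our proofs also do not cover small $q$, including the case $q=4$, $c=9$ studied in [1].
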